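\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{tsc}{TSC algorithm}

\newcommand{\R}{\mathbb R}
\newcommand{\US}[1]{\mathbb S^{#1-1}}
\newcommand{\PR}[1]{\mathrm P\!\left[#1\right]}
\newcommand{\EX}[1]{\mathbb E\!\left[#1\right]}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\aff}{\mathrm{aff}}
\newcommand{\I}{\mathcal I}
\newcommand{\T}{\mathcal T}
\newcommand{\va}{\mathbf a}
\newcommand{\vb}{\mathbf b}
\newcommand{\vc}{\mathbf c}
\newcommand{\ve}{\mathbf e}
\newcommand{\vg}{\mathbf g}
\newcommand{\vu}{\mathbf u}
\newcommand{\vv}{\mathbf v}
\newcommand{\vx}{\mathbf x}
\newcommand{\vy}{\mathbf y}
\newcommand{\vz}{\mathbf z}
\newcommand{\mU}{\mathbf U}

\title{Subspace Clustering via Thresholding: An Elementary Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

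\begin{document}
\maketitle

\begin{abstract}
The clustering of random points lying near a union of linear subspaces is considered. Heckel and B\"olcskei showed that thresholding-based subspace clustering (TSC) segments noiseless data exactly, even for intersecting subspaces, and makes no false connections under an explicit tradeoff between subspace affinity and noise level. We give short, self-contained proofs of these results, with better constants. Connectivity of the nearest neighbor graph follows by looking at the closest pair of points in different components; no partition or covering of the sphere is needed. Affinity and noise are handled together by one moment bound, without concentration of measure. A separate short argument shows that the required number of neighbors can be taken independent of the subspace dimensions.
\end{abstract}

\section{Introduction}

Many high-dimensional data sets consist of several groups, each lying close to a low-dimensional linear subspace. Subspace clustering asks for the groups when the subspaces are unknown \cite{vidal}. A standard model for this problem \cite{sc,hb} is the following. Let $S_1,\dots,S_L$ be fixed subspaces of $\R^m$ of dimensions $d_1,\dots,d_L$, and partition $\{1,\dots,N\}$ into sets $\I_1,\dots,\I_L$ of sizes $n_1,\dots,n_L$. We observe
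\begin{equation}
\vx_i=\vy_i+\ve_i,\qquad \vy_i=\mU^{(\ell)}\va_i,\qquad i\in\I_\ell,
\label{eq:model}
\end{equation}
where the columns of $\mU^{(\ell)}\in\R^{m\times d_\ell}$ form an orthonormal basis of $S_\ell$, the vector $\va_i$ is uniform on the unit sphere $\US{d_\ell}$, and $\ve_i\sim\mathcal N(\mathbf 0,(\sigma^2/m)\mathbf I_m)$. All the $\va_i$ and $\ve_i$ are independent. The task is to recover the $\I_\ell$.

The thresholding-based subspace clustering (TSC) algorithm of Heckel and B\"olcskei \cite{hb} links each point to the $q$ points most correlated with it and applies spectral clustering to the resulting graph. Its main guarantees are exact segmentation of noiseless data \cite[Thms.~1 and 2]{hb} and the absence of edges between different groups for noisy data \cite[Thm.~3]{hb}. Their proofs use equal-area partitions of the sphere into regions of small diameter, estimates for spherical caps, and a chain of concentration inequalities.

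\paragraph*{Contributions:}
We prove all three theorems from two observations. First, if a nearest neighbor graph is disconnected, then the closest pair of points in different components spans an empty ball. All $q$ neighbors of an endpoint have missed this ball, which is exponentially unlikely in $q$. Second, the Gram matrix of the data is an entrywise small perturbation of a block diagonal matrix. One moment of the perturbation produces the affinity--noise condition of \cite{hb}.

The constants we obtain are at least as good as those in \cite{hb}. One statement needs a correction: the minimal sample size $n_0$ in \cite[Thm.~1]{hb} must also depend on the smallest angle between the subspaces, as it does in the proof given there. We explain this in Section~\ref{sec:noiseless}.

Heckel and B\"olcskei need $q$ to be exponential in the subspace dimensions, and suggest that this is an artifact of their proof. We confirm this in Theorem~\ref{thm:free}, which is not used in the proofs of the three original theorems. The results of \cite{hb} on missing entries and outliers are not treated here.

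\paragraph*{Relation to previous work:}
We keep two features of \cite{hb}: exact segmentation is split into connectivity and the absence of false connections, and the latter is shown by separating inner products with a threshold. The connectivity lemma of \cite{hb} is also used in \cite{hab}. Lipor et al.\ \cite{lipor} extend the guarantees of \cite{hb} to entrywise perturbed similarity matrices, again with $q$ exponential in the dimension. Li and Gu \cite{ligu} bound the fraction of misclassified points for a variant with a fixed threshold.

Connectivity of nearest neighbor graphs is commonly proved by discretizing the underlying space, see, e.g., \cite{brito,maier}. The empty ball we use instead is classical: it is the reason that a minimum spanning tree lies in the Gabriel graph \cite{gabriel,toussaint}. Closest pairs and empty regions also appear in the finer planar analysis of Balister et al.\ \cite{bbsw}, and nearest neighbor graphs are compared with minimum spanning trees in \cite{gq}. Our moment bound follows the standard method of iterating a Khintchine-type inequality by means of Minkowski's inequality.

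The work closest to Theorem~\ref{thm:free} is that of Hu \cite{hu}, who determines the asymptotic connectivity threshold of random geometric graphs on $\US{d}$, uniformly in $d\ge3$. The ideas of adding points one at a time to contract the expected number of components, and of comparing two radii, appear in \cite[Sec.~4]{hu}. We do not obtain the sharp threshold, but get a finite-sample bound without an isoperimetric inequality or a separate treatment of small components. The radial comparison that makes this possible is of the kind used in Kneser's inequality for parallel sets \cite{kneser} and in the Bishop--Gromov theorem.

\paragraph*{Outline of the paper:}
Section~\ref{sec:tsc} recalls the algorithm. Sections~\ref{sec:noiseless} and \ref{sec:noise} state the guarantees without and with noise, and Section~\ref{sec:dim} removes the dependence on the dimensions. Section~\ref{sec:comp} compares the arguments with those of \cite{hb}. The appendices contain the proofs.

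\paragraph*{Notation:}
We write $\|\cdot\|_2$, $\|\cdot\|_{2\to2}$, and $\|\cdot\|_F$ for the Euclidean, spectral, and Frobenius norms, and $\|Z\|_{L^p}=(\EX{|Z|^p})^{1/p}$ for a random variable $Z$. Logarithms are natural, and $u_+=\max(u,0)$. The quantities $n_{\min}$, $n_{\max}$, and $d_{\max}$ are the extreme values of the $n_\ell$ and $d_\ell$. For unit vectors, $\tilde s(\vu,\vv)=\arccos|\ip{\vu}{\vv}|$ is the angle between the lines they span. It satisfies the triangle inequality, and all distances below refer to it. We set $B(\vu,\theta)=\{\vz\in\US{d}\colon\tilde s(\vu,\vz)<\theta\}$.

\section{The TSC algorithm}
\label{sec:tsc}

\begin{tsc}[\cite{hb}]
The input consists of $\vx_1,\dots,\vx_N$, a positive integer $q$, and an estimate $\hat L$ of $L$.

{\bf Step 1:} For each $i$, let $\T_i$ consist of the $q$ indices $j\ne i$ with the largest $|\ip{\vx_i}{\vx_j}|$.

{\bf Step 2:} Set $\mathbf Z_{ji}=\exp\big(-2\tilde s(\vx_i/\|\vx_i\|_2,\vx_j/\|\vx_j\|_2)\big)$ for $j\in\T_i$, and $\mathbf Z_{ji}=0$ otherwise.

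{\bf Step 3:} Run normalized spectral clustering with $\hat L$ clusters on $\mathbf A=\mathbf Z+\mathbf Z^T$.
\end{tsc}

Ties in Step 1 go to the smaller index. This convention matters only for one-dimensional subspaces, which the connectivity lemma of \cite{hb} excludes.

Let $G$ be the $q$-nearest neighbor graph, in which $i$ and $j$ are adjacent if $j\in\T_i$ or $i\in\T_j$, that is, if $\mathbf A_{ij}>0$. An edge between different sets $\I_\ell$ is a \emph{false connection}.

Let $\mathbf D$ be the diagonal matrix of row sums of $\mathbf A$. The kernel of the normalized Laplacian $\mathbf I_N-\mathbf D^{-1/2}\mathbf A\mathbf D^{-1/2}$ is spanned by the vectors $\mathbf D^{1/2}\mathbf 1_C$, where $C$ runs through the connected components of $G$ \cite[Prop.~4]{lux}. Step 3 therefore returns the components when $\hat L$ equals their number. We say that \emph{TSC succeeds} if the components of $G$ are exactly $\I_1,\dots,\I_L$. This is the event established in \cite{hb}. On it, TSC outputs the correct segmentation, whether $L$ is given or is estimated as the dimension of the kernel.

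\section{Performance results for the noiseless case}
\label{sec:noiseless}

The relative position of two subspaces is measured by the affinities
\[
\aff_\infty(S_k,S_\ell)=\big\|{\mU^{(k)}}^T\mU^{(\ell)}\big\|_{2\to2},
\qquad
\aff(S_k,S_\ell)=\frac{\big\|{\mU^{(k)}}^T\mU^{(\ell)}\big\|_F}{\sqrt{\min(d_k,d_\ell)}}.
\]
The first is less than $1$ precisely when $S_k\cap S_\ell=\{\mathbf 0\}$. For $\alpha<1$, let $p_\alpha>0$ be the minimum over $d\le d_{\max}$ of the probability that the first coordinate of a uniform point on $\US{d}$ exceeds $\alpha$ in absolute value.

\begin{theorem}
\label{thm:disjoint}
Consider the model \eqref{eq:model} with $\sigma=0$, and suppose that
\[
\alpha:=\max_{k\ne\ell}\aff_\infty(S_k,S_\ell)<1.
\]
Let $\rho\in[0,1)$, $\gamma>1$, and $n_{\min}\ge n_0:=(8/p_\alpha)^{1/(1-\rho)}$. If $q\in[c_2\gamma\log n_{\max},\,n_{\min}^\rho]$ with $c_2=2^{d_{\max}}$, then TSC succeeds with probability at least $1-\sum_{\ell=1}^L2n_\ell^{1-\gamma}$.
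\end{theorem}

In \cite[Thm.~1]{hb}, the constant is the larger $c_2=6(12\pi)^{d_{\max}-1}$, and the failure probability has an additional term.

That theorem describes $n_0$ as depending on $d_{\max}$ and $\rho$ alone. The $n_0$ chosen in \cite[App.~A.1]{hb} also depends on $\alpha$, through the quantity called $\eta$ there, and this is unavoidable. To see why, take $n$ points $(\va_i,\mathbf 0)$ and $n$ points $(\va_i\cos\epsilon,\va_i\sin\epsilon)$ in $\R^4$, with the $\va_i$ uniform on $\mathbb S^1$. These lie on two planes with $\alpha=\cos\epsilon<1$. Let $\rho=1/2$, $\gamma=2$, and $q=\lfloor\sqrt n\rfloor$. Almost surely there are no ties, so for small enough $\epsilon$ the graph $G$ is the $q$-nearest neighbor graph of $\va_1,\dots,\va_{2n}$. By Lemma~\ref{lem:pair} below, the latter is connected with probability at least $1-2n^2e^{-q/2}$. Hence, for every large $n$, there is an $\epsilon>0$ for which $G$ has a single component with probability at least $1/2$. With $\hat L$ the dimension of the kernel, TSC then returns a single cluster.

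The second result allows the subspaces to intersect.

\begin{theorem}
\label{thm:intersect}
Consider the model \eqref{eq:model} with $\sigma=0$, and let $q\in[3c_2\log n_{\max},\,n_{\min}/6]$ with $c_2=2^{d_{\max}}$. If
\[
\max_{k\ne\ell}\aff(S_k,S_\ell)\le\frac1{15\log N},
\]
then TSC succeeds with probability at least $1-5/N-\sum_{\ell=1}^L\big(n_\ell e^{-(n_\ell-1)/6}+2n_\ell^{-2}\big)$.
\end{theorem}

This implies \cite[Thm.~2]{hb}, which has $18(12\pi)^{d_{\max}-1}$ in place of $3c_2$, $10/N$ in place of $5/N$, and an unspecified numerical constant in place of $1/6$ in the exponent.

\section{Impact of noise}
\label{sec:noise}

Noise enters the clustering condition as a term added to the affinity.

\begin{theorem}
\label{thm:noise}
Consider the model \eqref{eq:model} with $m\ge2\log N$ or $\sigma=0$, and let $q\le n_{\min}/6$. If
\begin{equation}
\max_{k\ne\ell}\aff(S_k,S_\ell)+\frac{\sigma(1+\sigma)}{\sqrt{\log N}}\sqrt{\frac{d_{\max}}m}\le\frac1{15\log N},
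\label{eq:cond}
\end{equation}
then $G$ has no false connections with probability at least $1-5/N-\sum_{\ell=1}^Ln_\ell e^{-(n_\ell-1)/6}$.
\end{theorem}

Condition \eqref{eq:cond} is exactly that of \cite[Thm.~3]{hb}, which assumes $m\ge6\log N$ and has $10/N$ in place of $5/N$. The case $\sigma=0$ gives \cite[Cor.~1]{hb}.

\section{Impact of the subspace dimensions}
\label{sec:dim}

With $c_2=2^{d_{\max}}$, an admissible $q$ exists only if the $n_\ell$ are exponential in $d_{\max}$. A slightly longer connectivity argument lifts this restriction.

\begin{theorem}
\label{thm:free}
Theorems~\ref{thm:disjoint} and \ref{thm:intersect} remain true with $c_2=6$.
\end{theorem}

In particular, Theorem~\ref{thm:intersect} holds for all $q\in[18\log n_{\max},\,n_{\min}/6]$. Exact segmentation is thus possible even with fewer points than dimensions in each subspace.

\section{Comparison with the original analysis}
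\label{sec:comp}

For connectivity, \cite{hb} imports an equal-area partition of the sphere with a diameter bound. It then shows that no region is empty and no enlarged cap is overfull, and relates the two scales through estimates of cap volumes and Gamma functions. In Lemma~\ref{lem:pair}, the closest pair sets its own scale. Only the ratio of the volumes of two balls enters, and the inequality $\sin2t\le2\sin t$ controls it.

For false connections, \cite{hb} combines separate tail bounds for projections onto other subspaces, for cross inner products, for the norm of the noise, and for three noise terms. These rest on concentration of Lipschitz functions on the sphere and in Gaussian space. Moments can be added, so here all these contributions are covered by the formula for chi-square moments and one application of Markov's inequality.

\appendix

\section{Proof of Theorem~\ref{thm:disjoint}}
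\label{app:disjoint}

Let $G_\ell$ be the $q$-nearest neighbor graph of the points $\va_i$, $i\in\I_\ell$, taken by themselves. If $\sigma=0$ and there are no false connections, then $G$ is the disjoint union of the $G_\ell$. Therefore,
\begin{equation}
\PR{\text{TSC does not succeed}}\le\PR{G\text{ has a false connection}}+\sum_{\ell=1}^L\PR{G_\ell\text{ is disconnected}}.
\label{eq:split}
\end{equation}
The sum is controlled by the next lemma, proved in Appendix~\ref{app:pair}.

\begin{lemma}
\label{lem:pair}
Let $d\ge2$ and $1\le q<n$. The $q$-nearest neighbor graph of $n$ independent uniform points $\va_1,\dots,\va_n$ on $\US{d}$ is disconnected with probability at most $\binom n2\exp(-2^{1-d}q)$.
\end{lemma}

For $\gamma>1$ and $q\ge c_2\gamma\log n_\ell$, the lemma gives the bound $\frac12n_\ell^{2-2\gamma}$, and in particular
\begin{equation}
\PR{G_\ell\text{ is disconnected}}\le\tfrac32n_\ell^{1-\gamma}.
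\label{eq:conn}
\end{equation}
This also holds for $d_\ell=1$: all distances then vanish, so the smallest index in $\I_\ell$ is adjacent to all the others.

We turn to false connections. If $Y$ is binomial with $n-1$ trials and success probability at least $p$, then Markov's inequality gives
\begin{equation}
\PR{Y<q}\le2^{q-1}\EX{2^{-Y}}\le2^{q-1}(1-p/2)^{n-1}.
\label{eq:binom}
\end{equation}
Fix $i\in\I_\ell$. Every $j\notin\I_\ell$ has $|\ip{\vx_i}{\vx_j}|\le\alpha$. So $\T_i\subset\I_\ell$ as soon as $q$ indices $j\in\I_\ell\setminus\{i\}$ have $|\ip{\va_i}{\va_j}|>\alpha$. Given $\va_i$, these events are independent, each with probability at least $p_\alpha$. The assumption $n_\ell\ge n_0$ gives $(n_\ell-1)p_\alpha\ge n_\ell p_\alpha/2\ge4n_\ell^\rho\ge4q$. Hence, by \eqref{eq:binom} and $q\ge\gamma\log n_\ell$,
\[
\PR{\T_i\not\subset\I_\ell}\le2^{q-1}e^{-2q}\le\tfrac12e^{-q}\le\tfrac12n_\ell^{-\gamma}.
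\]
Summing over $i$ bounds the first term in \eqref{eq:split} by $\sum_\ell\frac12n_\ell^{1-\gamma}$. Together with \eqref{eq:conn}, this proves the theorem. \qed

\subsection{Proof of Lemma~\ref{lem:pair}}
\label{app:pair}

For $\theta\in[0,\pi/2]$, let $F(\theta)$ be the probability that a uniform point lies in a given ball of radius $\theta$. In polar coordinates, $F(\theta)$ is proportional to $\int_0^\theta\sin^{d-2}t\,dt$. Since $\sin2t\le2\sin t$, a change of variables gives
\begin{equation}
F(\theta)\le2^{d-1}F(\theta/2).
\label{eq:double}
\end{equation}

Almost surely, the distances $\theta_{ij}=\tilde s(\va_i,\va_j)$, $i<j$, are positive and distinct. Let $\vc_{ij}$ be the midpoint of the shortest arc from $\va_i$ to $\pm\va_j$, so that it has distance $\theta_{ij}/2$ from both $\va_i$ and $\va_j$. By the triangle inequality,
\begin{equation}
B(\vc_{ij},\theta_{ij}/2)\subset B(\va_i,\theta_{ij})\cap B(\va_j,\theta_{ij}).
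\label{eq:incl}
\end{equation}
Let $E_{ij}$ be the event that at least $q$ of the other $n-2$ points lie in $B(\va_i,\theta_{ij})$, but none lies in $B(\vc_{ij},\theta_{ij}/2)$.

Suppose that the graph is disconnected, and let $i<j$ minimize $\theta_{ij}$ among pairs in different components. As $j$ is not a neighbor of $i$, at least $q$ other points lie in $B(\va_i,\theta_{ij})$. A point in $B(\vc_{ij},\theta_{ij}/2)$ would, by \eqref{eq:incl}, be closer than $\theta_{ij}$ to both $\va_i$ and $\va_j$. By minimality it would belong to both of their components, which is impossible. Thus $E_{ij}$ occurs.

Now fix any $i<j$. Condition on $\va_i$, $\va_j$, and on which of the other points lie in $B(\va_i,\theta_{ij})$. These points are then independent and uniform in that ball. By \eqref{eq:double} and \eqref{eq:incl}, each falls in $B(\vc_{ij},\theta_{ij}/2)$ with probability at least $2^{1-d}$. So $\PR{E_{ij}}\le(1-2^{1-d})^q\le\exp(-2^{1-d}q)$, and a union bound over the pairs finishes the proof. \qed

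\section{Proof of Theorem~\ref{thm:intersect}}
\label{app:intersect}

In \eqref{eq:split}, bound the first term by Theorem~\ref{thm:noise} with $\sigma=0$, and the sum by \eqref{eq:conn} with $\gamma=3$. \qed

\section{Proof of Theorem~\ref{thm:noise}}

For $i\in\I_\ell$ and $j\ne i$, define
\[
\Delta_{ij}=
\begin{cases}
\ip{\vx_i}{\vx_j}-\ip{\va_i}{\va_j},& j\in\I_\ell,\\
\ip{\vx_i}{\vx_j},& j\notin\I_\ell.
\end{cases}
\]
We need two estimates, which are proved below.

\paragraph*{Step 1:} For $i\in\I_\ell$ and $j\ne i$,
\begin{equation}
\PR{|\Delta_{ij}|\ge0.3/\sqrt{d_\ell}}\le5/N^3.
\label{eq:step1}
\end{equation}

\paragraph*{Step 2:} For $\va$ uniform on $\US{d}$ and a fixed unit vector $\vv$,
\begin{equation}
\PR{|\ip{\va}{\vv}|>0.6/\sqrt d}\ge1/2.
\label{eq:step2}
\end{equation}

These imply the theorem as follows. By \eqref{eq:step1}, outside an event of probability $5/N$, we have $|\Delta_{ij}|<0.3/\sqrt{d_\ell}$ for all $\ell$, all $i\in\I_\ell$, and all $j\ne i$. Then $|\ip{\vx_i}{\vx_j}|$ is below $0.3/\sqrt{d_\ell}$ for every $j\notin\I_\ell$, and above this value for every $j\in\I_\ell\setminus\{i\}$ with $|\ip{\va_i}{\va_j}|>0.6/\sqrt{d_\ell}$. So $\T_i\subset\I_\ell$ unless there are fewer than $q$ indices of the second kind. By \eqref{eq:step2}, by \eqref{eq:binom} applied conditionally on $\va_i$, and by $q-1\le(n_\ell-1)/6$, the probability of having fewer than $q$ such indices is at most
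\[
2^{q-1}(3/4)^{n_\ell-1}\le\big(2^{1/6}\cdot3/4\big)^{n_\ell-1}\le e^{-(n_\ell-1)/6}.
\]
Summing over $i$ gives the theorem.

\paragraph*{Step 1, proof of \eqref{eq:step1}:}
Set $r=\lfloor2\log N\rfloor$, which is positive as $N\ge6$. For $\vg\sim\mathcal N(\mathbf 0,\mathbf I_d)$, the formula for chi-square moments and the inequality of arithmetic and geometric means give
\begin{equation}
d^r\le\EX{\|\vg\|_2^{2r}}=d(d+2)\cdots(d+2r-2)\le(d+r-1)^r.
\label{eq:chi}
\end{equation}
The direction $\va=\vg/\|\vg\|_2$ is uniform on $\US{d}$ and independent of $\|\vg\|_2$. Hence, for fixed $\vv$,
\begin{equation}
\|\ip{\vg}{\vv}\|_{L^{2r}}\le\sqrt r\,\|\vv\|_2,
\qquad
\|\ip{\va}{\vv}\|_{L^{2r}}\le\sqrt{r/d}\,\|\vv\|_2.
\label{eq:lin}
\end{equation}
The first bound is \eqref{eq:chi} in dimension one. The second follows from it by independence and the lower bound in \eqref{eq:chi}.

We now apply \eqref{eq:lin} to the three terms of
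\[
\Delta_{ij}=1_{\{j\notin\I_\ell\}}\ip{\vy_i}{\vy_j}+\big(\ip{\vy_i}{\ve_j}+\ip{\ve_i}{\vy_j}\big)+\ip{\ve_i}{\ve_j}.
\]
For the first, let $j\in\I_k$ with $k\ne\ell$, and let $\vb_1,\dots,\vb_{d_k}$ be the rows of $\mathbf B={\mU^{(k)}}^T\mU^{(\ell)}$. Then $\ip{\vy_i}{\vy_j}=\ip{\va_j}{\mathbf B\va_i}$. Using \eqref{eq:lin} for $\va_j$ given $\va_i$, and then Minkowski's inequality and \eqref{eq:lin} for $\va_i$, we get
\[
\|\ip{\vy_i}{\vy_j}\|_{L^{2r}}^2
\le\frac r{d_k}\Big\|\sum_{h}\ip{\vb_h}{\va_i}^2\Big\|_{L^r}
\le\frac{r^2}{d_kd_\ell}\|\mathbf B\|_F^2
\le\frac{r^2}{d_\ell}\,\aff(S_k,S_\ell)^2.
\]
Given the unit vectors $\vy_i$ and $\vy_j$, the second term is $\mathcal N(0,2\sigma^2/m)$, so its $L^{2r}$ norm is at most $\sigma\sqrt{2r/m}$. For the third, \eqref{eq:lin} for $\ve_j$ given $\ve_i$, followed by \eqref{eq:chi} for $\ve_i$, yields
\[
\|\ip{\ve_i}{\ve_j}\|_{L^{2r}}\le\frac{\sigma^2}m\sqrt{r(m+r-1)}\le\sigma^2\sqrt{2r/m},
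\]
because $r\le m$ or $\sigma=0$. Adding the three bounds,
\[
\sqrt{d_\ell}\,\|\Delta_{ij}\|_{L^{2r}}
\le r\max_{k\ne\ell}\aff(S_k,S_\ell)+\sqrt{2r}\,\sigma(1+\sigma)\sqrt{\frac{d_{\max}}m}.
\]
Since $r\le2\log N$, this is at most $2\log N$ times the left-hand side of \eqref{eq:cond}, and hence at most $2/15$. By Markov's inequality, the probability in \eqref{eq:step1} is at most
\[
\Big(\frac{2/15}{0.3}\Big)^{2r}=\Big(\frac{16}{81}\Big)^r\le5^{-r}\le5N^{-2\log5}\le5N^{-3}.
\]

\paragraph*{Step 2, proof of \eqref{eq:step2}:}
Let $g_1,\dots,g_d$ be independent standard normal variables, let $R=(g_2^2+\dots+g_d^2)^{1/2}$, and set $\tau=0.6$. Then $\ip{\va}{\vv}$ has the law of $g_1/\sqrt{g_1^2+R^2}$. The density of $|g_1|$ is at most $\sqrt{2/\pi}$, and $\EX R\le\sqrt{d-1}\le\sqrt{d-\tau^2}$. Conditioning on $R$ therefore gives
\[
\PR{|\ip{\va}{\vv}|\le\frac\tau{\sqrt d}}
=\PR{|g_1|\le\frac{\tau R}{\sqrt{d-\tau^2}}}
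\le\sqrt{\frac2\pi}\,\tau<\frac12.
\]
This completes the proof. \qed

\section{Proof of Theorem~\ref{thm:free}}

In Appendices~\ref{app:disjoint} and \ref{app:intersect}, the value of $c_2$ enters only through $c_2\ge1$ and \eqref{eq:conn}. For $c_2=6$, the bound \eqref{eq:conn} is a consequence of the following lemma.

\begin{lemma}
\label{lem:free}
The graph in Lemma~\ref{lem:pair} is disconnected with probability at most $\frac32ne^{-q/6}$.
\end{lemma}

\begin{proof}
Set $p=q/(4n)$. With $F$ as in Appendix~\ref{app:pair}, choose radii $\theta_0<\theta_1$ with $F(\theta_0)=p$ and $F(\theta_1)=2p$. Let $H_k$ be the graph on $\va_1,\dots,\va_k$ that joins points at distance at most $\theta_1$. We show that, with high probability, $H_n$ is connected and is contained in the $q$-nearest neighbor graph.

\medskip\noindent{\bf Step 1: Comparing the two radii.}
Let $C\subset\US{d}$ be finite and nonempty, let $\vz$ be uniform on $\US{d}$, and write $\tilde s(\vz,C)=\min_{\vu\in C}\tilde s(\vz,\vu)$. We claim that
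\begin{equation}
\PR{\tilde s(\vz,C)>\theta_1}\le(1-p)\,\PR{\tilde s(\vz,C)>\theta_0}.
\label{eq:radial}
\end{equation}
Put $C'=C\cup(-C)$. Up to null sets, the sphere is partitioned by the Voronoi cells
\[
V_{\vu}=\{\vz\in\US{d}\colon\ip{\vz}{\vu}\ge\ip{\vz}{\vu'}\text{ for all }\vu'\in C'\},\qquad\vu\in C'.
\]
Since $-\vu\in C'$, the cell $V_{\vu}$ lies in the hemisphere centered at $\vu$. A uniform point of this hemisphere is $\vu\cos t+\vv\sin t$, where $t$ has distribution function $F$ and $\vv$ is an independent uniform unit vector orthogonal to $\vu$. The cell is cut out by a convex cone containing $\vu$. So, for each $\vv$, the values of $t$ that give points of $V_{\vu}$ form an interval $[0,b_{\vu}(\vv)]$. For these points the distance to $C$ is $t$. Hence
\[
\PR{\tilde s(\vz,C)>\theta}=\frac12\sum_{\vu\in C'}\EX{\big(F(b_{\vu}(\vv))-F(\theta)\big)_+}.
\]
Now \eqref{eq:radial} follows from the inequality $(w-2p)_+\le(1-p)(w-p)_+$, valid for $w\in[0,1]$.

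\medskip\noindent{\bf Step 2: Counting components.}
Let $K_k$ be the number of components of $H_k$. The point $\va_{k+1}$ merges with every component within distance $\theta_1$ of it. So $K_{k+1}-1$ is the number of components $C$ of $H_k$ with $\tilde s(\va_{k+1},C)>\theta_1$.

The number of components with $\tilde s(\va_{k+1},C)>\theta_0$ is at most $K_k-1$, unless all $k$ earlier points are farther than $\theta_0$ from $\va_{k+1}$. In that case, which has probability $(1-p)^k$, it equals $K_k$. Applying \eqref{eq:radial} to each component, conditionally on $\va_1,\dots,\va_k$, we obtain
\[
\EX{K_{k+1}-1}\le(1-p)\big(\EX{K_k-1}+(1-p)^k\big).
\]
As $K_1=1$, induction gives
\[
\PR{H_n\text{ is disconnected}}\le\EX{K_n-1}\le(n-1)(1-p)^n\le ne^{-q/4}.
\]

\medskip\noindent{\bf Step 3: Bounding degrees.}
The degree $Y$ of a given vertex of $H_n$ is binomial with parameters $(n-1,2p)$, so
\[
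\PR{Y>q}\le2^{-q-1}\EX{2^Y}=2^{-q-1}(1+2p)^{n-1}\le2^{-q-1}e^{q/2}\le\tfrac12e^{-q/6}.
\]
If no degree exceeds $q$, then the neighbors in $H_n$ of each point are among its $q$ nearest neighbors, and $H_n$ is a spanning subgraph of the $q$-nearest neighbor graph. The latter is therefore disconnected with probability at most $ne^{-q/4}+\frac12ne^{-q/6}\le\frac32ne^{-q/6}$.
\end{proof}

\end{document}
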